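\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[1]{\langle#1\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Ea}{\mathcal{E}_{\mathrm{aff}}}
\newcommand{\Ec}{\mathcal{E}_{\mathrm{cvx}}}

\begin{document}
\title{A Tight Round--Bandwidth Law for High-Dimensional Over-the-Air Optimization with Distributed Affine Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Over-the-air computing (AirComp) lets a server optimize under the private constraints of $N$ devices with a bandwidth that need not grow with $N$. We ask how fast such a system can converge when the encoders are arbitrary. We consider feasible convex problems with $1$-Lipschitz functions in the unit ball of $\R^D$, a noiseless downlink, and $K$ rounds of $B$ uses of a Gaussian multiple access channel with bounded, invertible fading. For affine constraints, we prove that the minimax error equals
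\[
\min\Big\{K^{-1/2},\ \sqrt{\log N/\log B}\;K^{-3/2}\Big\}
\]
up to absolute constants. This holds when $D$ is at least of order $K^3\log B$, and $B$ lies between a fixed polynomial in $D$, $K$, $\log N$ and the fading range, and a fixed small power of $N$. In this range, once $\log N\ge K^2\log B$, the subgradient rate $K^{-1/2}$ is optimal for both affine and general convex constraints. Hence, in high dimension, any substantial acceleration requires a bandwidth that grows as a power of $N$. The converse extends to aggregation by addition in a finite abelian group. It rests on a Gaussian comparison inequality for the entropy of sums.
\end{abstract}

\section{Introduction}
Distributed optimization is a basic task in wireless networks. In resource allocation, energy management and robust learning, a server has to choose a decision that satisfies requirements known only to individual devices. The server and the devices then interact over several rounds, and the number of rounds governs the latency.

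With orthogonal access, the cost of a round is proportional to the number of devices. Over-the-air computing (AirComp) avoids this cost by letting all devices transmit at once, so that the multiple access channel (MAC) adds their signals \cite{nazer}. Mitsiou \emph{et al.} \cite{source} brought this idea to constrained problems. In their DPD-AirComp algorithm, each device holds one convex constraint, and the channel aggregates the terms of a primal-dual subgradient step.

Subgradient methods are slow: their worst-case error after $K$ rounds is at best of order $K^{-1/2}$. A device, however, knows its entire constraint, and a wideband round can carry far more than one subgradient. It is therefore natural to ask whether the slow rate is a property of the algorithm or of the channel.

\subsection{Related Works}
AirComp has been combined with momentum \cite{paul} and with dual averaging \cite{lin} for minimizing sums of local losses. Converse results for over-the-air optimization were given in \cite{jha1,jha2}. They count channel uses and assume that the transmitters encode the answers of a gradient oracle.

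For the maximum of $N$ affine functions, smoothing gives the rate $\sqrt{\log N}/K$ \cite{nesterov05}, and about $(\log N/\epsilon)^{2/3}$ calls to a ball optimization oracle give accuracy $\epsilon$ \cite{carmon}. Kornowski and Shamir \cite{kornowski} proved that deterministic algorithms need $\tilde\Omega(\epsilon^{-2/3})$ matrix-vector products. For parallel first-order oracles in dimension $d$, Bubeck \emph{et al.} \cite{bubeck} showed that the subgradient rate is optimal for about $\sqrt d$ rounds, and that $\tilde O(d^{1/3}\epsilon^{-2/3})$ rounds suffice. This is the closest analogue of our result, in which $\log N/\log B$ takes the place of $d$. These lower bounds restrict what may be asked about the data, and do not cover arbitrary encoders.

Without such restrictions, Assadi \emph{et al.} \cite{akz} gave round--communication trade-offs for exact linear programming, based on Clarkson's algorithm \cite{clarkson}, with a lower bound in dimension two. Multi-pass linear sketches for related problems were designed in \cite{cekirge}, together with one-pass lower bounds. Assadi and Khanna \cite{ak} hid subproblems recursively among many parties to obtain round lower bounds for maximum coverage.

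\subsection{Motivation and Contributions}
To our knowledge, it was not known whether any AirComp scheme can beat the subgradient rate while keeping its bandwidth essentially independent of $N$. The usual route to a converse is to merge the devices into a few groups and give each group its own link. This cannot settle the question. With separate links, an accelerated minimax method \cite[Sec.~2.3]{nesterov04}, applied to the squared distances to the groups' feasible sets, solves feasibility problems at the rate $1/K$. A lower bound of $K^{-1/2}$ must exploit the superposition itself. Under the conditions stated in the abstract, our contributions are as follows:
\begin{itemize}
\item We prove a converse for all AirComp protocols, with arbitrary nonlinear encoders, memory, shared randomness and feedback. It holds already for affine constraints. It shows that the error remains of order $K^{-1/2}$ for about $\sqrt{\log N/\log B}$ rounds.
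\item We give a protocol for affine constraints that matches the converse up to an absolute constant, in $K$, $N$ and $B$ simultaneously. For general convex constraints, the bounds match when $\log N\ge K^2\log B$.
\item For affine constraints, we deduce that an error $\epsilon$ well between $K^{-3/2}$ and $K^{-1/2}$ costs a bandwidth of $N^{\Theta(1/(\epsilon^2K^3))}$ as $N\to\infty$, in dimension $\lceil\log^2N\rceil$.
\end{itemize}

\subsection{Notation}
Logarithms are natural, $[n]=\{1,\dots,n\}$ and $[\cdot]^+=\max\{0,\cdot\}$. The symbols $\norm{\cdot}$ and $\ip{\cdot,\cdot}$ denote the Euclidean norm and inner product, which for matrices are the Frobenius ones. Entropy and mutual information are denoted by $H$ and $I$. The total variation distance between the laws of $U$ and $V$ is $\TV(U,V)$. All implied constants are absolute.

\section{Problem Statement and AirComp Implementation}
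\subsection{Distributed Constrained Optimization}
As in \cite{source}, a base station (BS) and $N\ge3$ devices wish to solve
\begin{equation}\label{problem}
f_0^*=\min_{x\in\X}f_0(x)\quad\text{s.t.}\quad f_i(x)\le0,\quad i\in[N].
\end{equation}
The BS knows $f_0$ and $\X\subset\R^D$, while only device $i$ knows $f_i$. The error of an output $\hat x\in\X$ is the larger of its optimality gap and its constraint violation,
\[
\mathrm{err}(\hat x)=\max\Big\{f_0(\hat x)-f_0^*,\ \max_{i\in[N]}[f_i(\hat x)]^+\Big\}.
\]
An instance is \emph{affine} if $f_i(x)=\ip{a_i,x}-b_i$ with $\norm{a_i}\le1$ and $|b_i|\le1$ for all $i\in[N]$.

An \emph{AirComp protocol} has $K$ rounds. In round $t$, the BS broadcasts an arbitrary message without error. Device $i$ then transmits $s_i^t\in\R^B$ with $\norm{s_i^t}^2\le B$, and the BS receives
\begin{equation}\label{mac}
y^t=\sum_{i=1}^Nh_i^ts_i^t+n^t,
\end{equation}
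where $h_i^t$ is a real channel gain and the $n^t$ are independent standard Gaussian vectors. The signal $s_i^t$ may be any measurable function of $i$, $f_i$, the broadcasts so far, the device's gains, and shared or private randomness.

We also use a noiseless model. In a \emph{sum protocol} over a finite abelian group $\G$, each device sends an element of $\G$ in each round, and everyone learns the sum. The element may depend on $i$, $f_i$, the earlier sums and shared randomness.

\subsection{Over-the-Air Implementation}
The proposed protocol uses one primitive, called a \emph{selection query}. Each device holds a score from a known finite set, and a message. The BS obtains the highest score, and the message of a device chosen uniformly among those that attain it. Appendix A implements many such queries within one round of \eqref{mac}.

Algorithm 1 uses this primitive to satisfy affine constraints over a compact convex set $\X'$. It scores each device by its accumulated violation at a randomly perturbed point. Perturbing the point, instead of each score separately, gives similar constraints similar perturbations. This is the source of the factor $\sqrt{\log N}$. The ingredients are constraint sampling \cite{clarkson}, perturbed and optimistic leaders \cite{kalai,rakhlin}, Gaussian reweighting \cite{bubeck}, and discarding long steps as in width reduction \cite{christiano}.

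\begin{algorithm}[h]
\caption{Perturbed selection over $\X'$, with parameters $T,J,\sigma,\delta$}
\begin{algorithmic}[1]
\State $w\gets0$, $n\gets0$, $z\gets0$
\For{$t=1,\dots,T$}
\State The BS draws independent standard Gaussian $g_1,\dots,g_J\in\R^D$ and broadcasts them with $w,n,z$
\State For each $j\in[J]$, run a selection query with messages $(a_i,b_i)$ and scores $\ip{a_i,w+z+\sigma g_j}-(n+1)b_i$, rounded down to multiples of $\delta$
\State $z^+\gets$ the projection of $z$ onto the points of $\X'$ that satisfy the $J$ received constraints
\State If $\norm{z^+-z}^2\le2/T$, set $w\gets w+z^+$ and $n\gets n+1$
\State $z\gets z^+$
\EndFor
\State Return $w/n$
\end{algorithmic}
\end{algorithm}

\section{Convergence Analysis}
We work under the following assumptions.
\begin{assumption}
The set $\X$ is a compact convex subset of the unit ball. The functions $f_0,\dots,f_N$ are convex and $1$-Lipschitz on $\R^D$. Problem \eqref{problem} is feasible.
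\end{assumption}
\begin{assumption}
The gains are independent of the instance and the noise, and $\rho^{-1}\le(h_i^t)^2\le\rho$ for a known $\rho\ge1$. Each device knows its current gain.
\end{assumption}

Fix any such gain process. Let $\Ec$ be the infimum, over all AirComp protocols, of the worst-case value of $\E[\mathrm{err}(\hat x)]$. Define $\Ea\le\Ec$ in the same way for affine instances, and let
\begin{equation}
\psi(K,N,B)=\min\bigg\{\frac1{\sqrt K},\ \frac1{K^{3/2}}\sqrt{\frac{\log N}{\log B}}\bigg\}.
\end{equation}

\begin{theorem}\label{th:upper}
There is a constant $c_1$ such that, if $(2\rho DK\log N)^{c_1}\le B\le N$, then
\[
\Ea\le c_1\psi(K,N,B)\qquad\text{and}\qquad\Ec\le c_1K^{-1/2}.
\]
\end{theorem}
\begin{IEEEproof}See Appendix A.\end{IEEEproof}

\begin{theorem}\label{th:group}
There are positive constants $\Gamma_0,c_2,c_3$ with the following property. Let $\Gamma\ge\max\{\Gamma_0,K,\log|\G|\}$ be an even integer, and let $N\ge\Gamma^{c_2}$ and $D\ge c_2K^3\log\Gamma$. For every $K$-round sum protocol over $\G$, there is a feasible affine instance, with $f_0=0$ and $\X$ the unit ball, on which
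\[
\Pr\{\mathrm{err}(\hat x)\ge c_3\psi(K,N,\Gamma)\}\ge1/4.
\]
\end{theorem}
\begin{IEEEproof}See Appendix B.\end{IEEEproof}

\begin{theorem}\label{th:lower}
There are positive constants $c_4,c_5$ such that, if $B\ge\max\{2,K,\log N,\log\rho\}$, $N\ge B^{c_4}$ and $D\ge c_4K^3\log B$, then
\[
\Ea\ge c_5\psi(K,N,B).
\]
This remains true if all gains are known to everyone in advance.
\end{theorem}
\begin{IEEEproof}See Appendix C.\end{IEEEproof}

\begin{corollary}
Under the conditions of Theorems \ref{th:upper} and \ref{th:lower}, $\Ea=\Theta(\psi(K,N,B))$. If also $\log N\ge K^2\log B$, then $\Ea$ and $\Ec$ are both $\Theta(K^{-1/2})$.
\end{corollary}
\begin{IEEEproof}Combine the two theorems with $\Ea\le\Ec$.\end{IEEEproof}

\begin{remark}
Theorem \ref{th:group} involves neither noise nor fading, so the obstacle is the superposition. The hard instance contains populations of devices of decreasing sizes. Whatever the encoders, the fluctuations of one population's total signal conceal the signals of all smaller ones. The BS can identify and silence a population, but doing so uses a round.
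\end{remark}
\begin{remark}
The proof of Theorem \ref{th:lower} does not use the lower bound on the gains. By conditioning, the theorem holds with $c_5/2$ whenever all squared gains are at most $\rho$ with probability at least $1/2$. It therefore covers Rayleigh and Rician fading, with or without truncated channel inversion.
\end{remark}

\section{Application in Practical Use Cases}
\subsection{Bandwidth Provisioning for Massive Access}
Suppose that the deadline $K$ and the target error $\epsilon$ are fixed while the network grows. Let $B^*$ be the least $B$ for which $\Ea\le\epsilon$.

\begin{corollary}
There are constants $c,C>0$ such that the following holds for fixed $K,\epsilon,\rho$, for $D=\lceil\log^2N\rceil$, and for all large $N$. If $\epsilon\ge CK^{-1/2}$, then $B^*\le(\log N)^C$. If $CK^{-3/2}\le\epsilon\le cK^{-1/2}$, then
\[
N^{c/(\epsilon^2K^3)}\le B^*\le N^{C/(\epsilon^2K^3)}.
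\]
\end{corollary}
\begin{IEEEproof}
The first claim follows from Theorem \ref{th:upper}. So does the upper bound, with $B=\lceil N^{c_1^2/(\epsilon^2K^3)}\rceil$. For the lower bound, take $B=\lfloor N^{c_5^2/(2\epsilon^2K^3)}\rfloor$. If $C$ and $N$ are large, Theorem \ref{th:lower} applies and gives $\Ea\ge\min\{c_5K^{-1/2},\sqrt2\,\epsilon\}$. This exceeds $\epsilon$ when $c<c_5$, and $\Ea$ is nonincreasing in $B$.
\end{IEEEproof}

\subsection{Secure Aggregation and Linear Sketching}
A server that receives only modular sums of the devices' messages runs a sum protocol. So does a multi-pass algorithm that, in each pass, computes an adaptively chosen modular linear sketch of the multiset of constraints. Theorem \ref{th:group} applies to both, with $\log|\G|$ proportional to the number of bits in the sum. Finite precision does not affect this conclusion. By the rounding in Appendix A, $O(\log(2DK))$ bits per coefficient change the error by an arbitrarily small constant multiple of $K^{-3/2}$.

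\section{Discussion}
The law has two regimes. During roughly the first $\sqrt{\log N/\log B}$ rounds, no protocol improves on the subgradient rate by more than a constant. Afterwards, for affine constraints, the error decays as $K^{-3/2}$ for as long as $K^3\log B$ is small compared with $D$.

Three limitations should be noted. First, the results are scaling laws, and the constants in the converse are large. If $N$ is a fixed power of $B$, the first regime lasts only a constant number of rounds. Second, Theorem \ref{th:upper} needs invertible gains and many more than $D$ channel uses per round. Third, for general convex constraints with $\log N\ll K^2\log B$, we do not determine the minimax error.

\section{Conclusion}
We determined, up to constants, the minimax error of AirComp for high-dimensional problems with distributed affine constraints, for bandwidths between a polynomial in $D$, $K$, $\log N$ and $\rho$ and a small power of $N$. In this setting, the subgradient rate is the best that can be guaranteed uniformly in the number of devices. Faster convergence is possible, and its price is a bandwidth polynomial in $N$.

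\section*{Appendix A\\Proof of Theorem \ref{th:upper}}
We first implement the primitive.

\begin{lemma}\label{lem:select}
A selection query with $Q$ possible scores and $P$-bit messages can be implemented within one round, up to total variation $\beta\le1/2$, with $O(\rho QP\log N\cdot\log^2(QP\log N/\beta))$ channel uses.
\end{lemma}
\begin{IEEEproof}
To add one bit per device, each device sends its bit divided by $\sqrt\rho\,h_i^t$. After $O(\rho\log(1/\beta'))$ repetitions, averaging, rescaling and rounding give the exact sum except with probability $\beta'$.

For each score and each $\ell\in\{0,\dots,\lceil\log_2N\rceil\}$, allocate $O(\log(1/\beta))$ slots. In each slot, every device with that score participates independently with probability $2^{-\ell}$. It sends the bit $1$, followed by its message. The slots with $\ell=0$ reveal the highest score. If $n$ devices attain it, some $\ell$ has $n2^{-\ell}\in(1/2,1]$, and each corresponding slot has exactly one participant with probability at least $1/(2e)$. The BS reads the first slot of the highest score that has exactly one participant. By symmetry, that participant is uniform. A union bound over the sums completes the proof.
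\end{IEEEproof}

The error never exceeds $2$, so we may assume $K\ge2$. Put $T=K-1$ and $\delta=K^{-2}\le\psi(K,N,B)$. For large $c_1$ we have $B^{-1/8}\le\delta$. We first treat the queries as ideal.

Affine functions are transmitted in rounded form. Each slope entry is rounded towards zero to a multiple of $\delta/\sqrt D$. The constant term is lowered, by between $\delta$ and $2\delta$, to a multiple of $\delta$. On the unit ball, the rounded function $\tilde f$ satisfies $\tilde f\le f\le\tilde f+3\delta$.

Let $\X'\subseteq\X$ be compact and convex, and let it contain a feasible point $x^*$. If $z^+$ is the projection of $z$ onto a closed convex set containing $x^*$, then
\begin{equation}\label{fejer}
\norm{z^+-z}^2\le\norm{z-x^*}^2-\norm{z^+-x^*}^2.
\end{equation}

\emph{Convex constraints.} We use the classical projection method \cite{polyak}, started in $\X'$. At the current point $z$, the scores are $[f_i(z)]^+$, rounded down to multiples of $\delta$. The messages are the rounded linearizations of $[f_i]^+$ at $z$. The BS projects $z$ onto the part of $\X'$ where the received function is nonpositive. This set contains $x^*$, and the step has length at least $\max_i[f_i(z)]^+-4\delta$. By \eqref{fejer}, the squared lengths sum to at most $4$. Hence one of the $T$ iterates has violation at most $2/\sqrt T+4\delta$.

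\emph{Affine constraints.} Run Algorithm 1 on the rounded constraints, whose coefficients we still denote by $a_i,b_i$, with $\sigma^2=8/(T\log B)$. By \eqref{fejer}, the squared step lengths sum to at most $1$. Thus at least $T/2$ steps are accepted. For a standard Gaussian $g$, define
\[
\Psi(w,n)=\E\max_i\{\ip{a_i,w+\sigma g}-nb_i\}.
\]
Then $\Psi(0,0)\le\sigma\sqrt{2\log N}$, and Jensen's inequality gives $\Psi(w,n)\ge n\max_i\tilde f_i(w/n)$.

Consider one round. Given the past, the selected devices are independent samples from one distribution $\mu$. We use the net theorem \cite{hw,blumer}: for a family of sets of VC dimension $d$, a sample of size $O(\eta^{-1}(d\log(1/\eta)+\log(1/\beta)))$ meets every member of probability greater than $\eta$, except with probability $\beta$. The sets $\{i:\tilde f_i(x)>0\}$, $x\in\R^D$, have VC dimension at most $D+1$. The set $V=\{i:\tilde f_i(z^+)>0\}$ contains no sampled device. Therefore, with $J=O(\sqrt BD\log B)$, we have $\mu(V)\le B^{-1/2}$ except with probability $B^{-4}$.

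Suppose that the step is accepted. Let $i^+$ be the device that a fresh query at $w+z^++\sigma g$ would select. This query differs from the actual ones only by a shift of the Gaussian vector. The Cauchy--Schwarz inequality, applied to the likelihood ratio, gives
\[
\Pr\{i^+\in V\}\le\sqrt{\mu(V)}\,\exp\Big(\frac{\norm{z^+-z}^2}{2\sigma^2}\Big)\le B^{-1/4}B^{1/8}\le\delta.
\]
The score of $i^+$ is within $\delta$ of the maximum, and $\tilde f_i\le2$ on the ball. Hence
\[
\Psi(w+z^+,n+1)\le\delta+\Psi(w,n)+\E\tilde f_{i^+}(z^+)\le\Psi(w,n)+3\delta.
\]
Summing over the accepted steps and undoing the rounding, we obtain
\[
\max_if_i(w/n)\le8T^{-3/2}\sqrt{\log N/\log B}+6\delta.
\]

\emph{The objective.} Run the applicable methods in parallel on the sets
\[
\X'=\{x\in\X:f_0(x)\le\textstyle\min_\X f_0+j\delta\},\qquad j=0,\dots,2/\delta.
\]
Abandon any run in which a projection or the output is undefined. Let $\epsilon$ be the best applicable violation bound above. One of the sets contains an optimal point and has $f_0\le f_0^*+\delta$ throughout. It yields a candidate with violation at most $\epsilon$. In round $K$, one query per candidate returns its violation, rounded down to a multiple of $\delta$. Among the candidates with reported violation at most $\epsilon$, the BS outputs one that minimizes $f_0$. Its error is at most $\epsilon+\delta$.

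\emph{Bandwidth.} Each Gaussian vector has norm at most $\sqrt D+\sqrt{8\log B}$, except with probability $B^{-4}$. We may thus apply Lemma \ref{lem:select} with $Q=O(K^2(K+\sqrt D+\sqrt{\log B}))$, $P=O(D\log(DK))$ and $\beta=B^{-4}$. A round contains $O(K^3J)$ queries, and so needs $\sqrt B\,(2\rho DK\log N\log B)^{O(1)}$ channel uses. This is at most $B$ for large $c_1$. All exceptional events together have probability $O(B^{-2})$, and add $O(\delta)$ to the expected error. This completes the proof.

\section*{Appendix B\\Proof of Theorem \ref{th:group}}
Here $o(1)$ denotes a quantity that tends to zero as $\Gamma\to\infty$, uniformly in the other parameters. We take $\Gamma_0$ large and $c_2\ge10^5$. Put
\[
r=\min\bigg\{K,\bigg\lfloor\sqrt{\frac{\log N}{10^5\log\Gamma}}\bigg\rfloor\bigg\},\qquad\kappa=\lceil K/r\rceil,\qquad M=\Gamma^{16},\qquad\Delta=\sqrt{8\log M}.
\]
Let $m$ be the least power of two with $m\ge16(r+1)^2\Delta^2$. Then $r\ge1$, and
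\begin{equation}\label{par}
K\le\kappa r\le2K,\qquad128(r+1)^2\log M\le m\le2^{14}r^2\log\Gamma,\qquad N\ge2^{7m}.
\end{equation}
We pad the protocol to $\kappa r$ rounds. Note that $\log|\G^t|\le2\Gamma^2$ for all $t\le\kappa r$.

\subsection*{1) The hard distribution}
Let $\mathcal C=\{\pm m^{-1/2}\}^m$. A \emph{token} consists of a word $c\in\mathcal C$, a pointer $q\in[M]$ and a device. The device of every token is drawn uniformly from $[N]$, independently of everything else.

For $j\in[r+1]$, \emph{level} $j$ is generated as follows. Draw independent standard Gaussians $\theta_j\in\R^m$ and $\xi_j\in\R$, and let
\[
S_j=\{c\in\mathcal C:\ip{\theta_j,c}+\xi_j>\tau_j\},\qquad\tau_j=\sqrt m/4+j\Delta\le\sqrt m/2.
\]
For every $c\in S_j$, $q\in[M]$ and $\ell\in\{0,\dots,2m\}$, draw an independent Poisson number of \emph{packets} with mean $2^{-\ell}M^{r+1-j}$. Each such packet consists of $2^\ell$ tokens with word $c$ and pointer $q$.

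A \emph{key} consists of $m$ tokens with one common uniform pointer. Their words $e_1,\dots,e_m$ are the rows of a normalized Hadamard matrix whose columns are multiplied by independent uniform signs. These words form an orthonormal basis, and each is uniform on $\mathcal C$.

A \emph{gadget} consists of independent levels $L_1,\dots,L_r$ and an independent key. Level $r+1$ appears only in the analysis. For $j\in[r]$, we write $L_{>j}$ for $L_{j+1},\dots,L_r$ together with the key, and $L_{\ge j}=(L_j,L_{>j})$.

The instance consists of independent gadgets $G_{s,p}$, indexed by stages $s\in[\kappa]$ and by $p\in[M]$. Let $p_0=1$. The \emph{active} gadget of stage $s$ is $G_{s,p_{s-1}}$, and $p_s$ is the pointer of its key. A token of $G_{s,p}$ with word $c$ and pointer $q$ gives its device the constraint with \emph{label} $(s,p,c,q)$. Devices without a token have $f_i=0$. The constraints are defined in part 4, using a random matrix that is independent of the gadgets.

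In parts 2 and 3, we fix that matrix and the randomness of the protocol. Subtract from each sum the known value that it would take if all $f_i$ were zero, and call the result $y^t$. If no two tokens share a device, then $y^t$ is a sum over the tokens. Each term depends only on the token's device, its label and $y^1,\dots,y^{t-1}$. We use this formula to define the transcript in all cases.

\subsection*{2) One level conceals all later levels}
We use two known facts. First, for independent $U,V,W$ in a finite abelian group,
\begin{equation}\label{kv}
0\le H(U+V+W)-H(U+V)\le H(U+W)-H(U).
\end{equation}
This is the Kaimanovich--Vershik inequality \cite{kv,madiman}. It restates $0\le I(W;U+V+W)\le I(W;U+W)$. Thus the entropy of a sum of independent variables is a monotone submodular function of the set of summands. The second fact is a form of Slepian's inequality \cite{joag}, whose proof we recall.

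\begin{lemma}\label{lem:slepian}
Let $F$ be a submodular function on the subsets of a finite set $\Omega$. Let $Z,\tilde Z\in\R^\Omega$ be Gaussian vectors with equal means, equal positive variances, and covariance matrices satisfying $\Sigma\ge\tilde\Sigma$ entrywise. Then $\E F(\{a:Z_a>0\})\le\E F(\{a:\tilde Z_a>0\})$.
\end{lemma}
\begin{IEEEproof}
Let $\Phi(z)$ be the multilinear extension of $F$, evaluated at the point with coordinates $1/(1+e^{-z_a/\eta})$. Submodularity gives $\partial_a\partial_b\Phi\le0$ for $a\ne b$. Let $Z^u$ be Gaussian with the common mean and covariance $u\Sigma+(1-u)\tilde\Sigma$. Gaussian integration by parts gives
\[
\E\Phi(Z)-\E\Phi(\tilde Z)=\frac12\int_0^1\sum_{a\ne b}(\Sigma_{ab}-\tilde\Sigma_{ab})\,\E\,\partial_a\partial_b\Phi(Z^u)\,du\le0.
\]
No coordinate has an atom at zero, so we may let $\eta\to0$.
\end{IEEEproof}

A map $A$ on lists of tokens is \emph{additive} if it is the sum of its values on the individual tokens. The next lemma is the main step.

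\begin{lemma}\label{lem:mask}
Let $A$ be an additive map into an abelian group of size at most $e^{2\Gamma^2}$. For every $j\in[r]$,
\[
\TV\big((L_{>j},\,A(L_j)+A(L_{>j})),\ (L_{>j},\,A(L_j))\big)\le\epsilon_1,\qquad\epsilon_1=O(rm^2\Gamma/\sqrt M).
\]
\end{lemma}
\begin{IEEEproof}
\emph{Step 1: a later level adds little entropy.} Fix $j'$ with $j<j'\le r+1$. For $c\in\mathcal C$, let $Y_c$ be the image under $A$ of the tokens with word $c$ that level $j$ would contain if $c\in S_j$. Define $Y'_c$ likewise for level $j'$. These variables are independent of each other and of the Gaussians. For fixed $S,S'\subseteq\mathcal C$, put
\[
Y_S=\sum_{c\in S}Y_c,\qquad Y'_{S'}=\sum_{c\in S'}Y'_c,\qquad F(S,S')=H(Y_S+Y'_{S'}).
\]
By \eqref{kv}, $F$ is monotone and submodular on the disjoint union of two copies of $\mathcal C$. Its values lie in $[0,2\Gamma^2]$.

By Poisson superposition, $Y_S$ is distributed as a sum of $M^{j'-j}\ge M$ independent copies of $Y'_S$. By \eqref{kv}, the entropy of a sum of $n$ such copies is concave in $n$. Therefore
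\begin{equation}\label{nested}
F(S,S')\le F(S,S)\le F(S,\emptyset)+2\Gamma^2/M\qquad\text{whenever }S'\subseteq S.
\end{equation}

The actual sets $S_j$ and $S_{j'}$ are independent, and are not nested. We compare them with sets that usually are. The pair $(S_j,S_{j'})$ is the set of positive coordinates of the Gaussian vector
\[
Z=\big((\ip{\theta_j,c}+\xi_j-\tau_j)_{c},\ (\ip{\theta_{j'},c}+\xi_{j'}-\tau_{j'})_{c}\big).
\]
Let $(S_j,\tilde S)$ be the set of positive coordinates of
\[
\tilde Z=\big((\ip{\theta_j,c}+\xi_j-\tau_j)_{c},\ (\ip{\theta_j,c}-\xi_j-\tau_{j'})_{c}\big).
\]
The two vectors have the same means, and the same covariances within each half. The covariances between the halves are $0$ for $Z$, and $\ip{c,c'}-1\le0$ for $\tilde Z$. Lemma \ref{lem:slepian} gives $\E F(S_j,S_{j'})\le\E F(S_j,\tilde S)$. Moreover, $\tilde S\subseteq S_j$ unless $\xi_j<-\Delta/2$, which has probability at most $e^{-\Delta^2/8}=1/M$. Together with \eqref{nested}, this shows that the nonnegative variable $d=F(S_j,S_{j'})-F(S_j,\emptyset)$ satisfies
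\begin{equation}\label{dsmall}
\E d\le4\Gamma^2/M,\qquad\E\sqrt{2d}\le3\Gamma/\sqrt M.
\end{equation}

\emph{Step 2: fluctuations are concealed.} In Steps 2 and 3, we condition on the Gaussians. Let $Y=Y_{S_j}$, and for a group element $g$ put $\nu(g)=\TV(Y+g,Y)$. The function $\nu$ is symmetric and subadditive, with $\nu(0)=0$ and $\nu\le1$.

Let $U$ be independent of $Y$, and suppose that $Y'_{S_{j'}}$ is distributed as $U$ plus an independent term. Then $I(U;Y+U)=H(Y+U)-H(Y)\le d$. By Pinsker's inequality, the average of $\TV(Y+u,Y+U)$ over the law of $U$ is at most $\sqrt{d/2}$. Hence, if $U'$ and $U''$ both have the law of $U$, then under \emph{any} coupling
\begin{equation}\label{diff}
\E\,\nu(U'-U'')\le\sqrt{2d}.
\end{equation}

\emph{Step 3: the whole signal is concealed.} Inequality \eqref{diff} controls only differences. The packets let us pass to the signal itself. Let $R_\ell$ be the image under $A$ of the packets of size $2^\ell$ in level $j'$. Let $U$ be the image of packets of that size drawn with half the Poisson means. Then $R_\ell$ is distributed as $U+U'$, where $U'$ is an independent copy of $U$. On the other hand, split each packet of size $2^{\ell+1}$ into two halves. This shows that $R_{\ell+1}$ is distributed as $U+U''$, where $U''$ is a dependent copy of $U$. By \eqref{diff},
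\[
\E\,\nu(R_\ell)\le\E\,\nu(R_{\ell+1})+\sqrt{2d},\qquad0\le\ell<2m.
\]
By \eqref{par}, the expected number of packets of size $2^{2m}$ is at most $2^{-m}M^{r+1}\le1/M$. Thus $\E\,\nu(R_{2m})\le1/M$, and
\begin{equation}\label{whole}
\E\,\nu(A(L_{j'}))\le(2m+1)\big(2m\sqrt{2d}+1/M\big).
\end{equation}

To treat the key, take $j'=r+1$ and $c=\mathrm{sign}(\theta_{r+1})/\sqrt m$, and fix a pointer $q$. If $c\in S_{r+1}$, let $U$ be the image of the packets of size one with word $c$ and pointer $q$. Their number is Poisson with mean $1$. Of two independent copies, the first contains one token and the second none with probability $e^{-2}$. By \eqref{diff}, a token with word $c$ and pointer $q$ therefore satisfies
\begin{equation}\label{single}
\E\,\nu(A(\text{token}))\le e^2\sqrt{2d}.
\end{equation}

\emph{Step 4: averaging over the Gaussians.} The word $c$ in \eqref{single} is uniform and independent of level $j$, like each word of the key. The variable $\ip{\theta_{r+1},c}+\xi_{r+1}$ has mean $\sqrt{2m/\pi}$ and is a $\sqrt2$-Lipschitz function of the Gaussians. By Gaussian concentration, $\Pr\{c\notin S_{r+1}\}\le e^{-m/50}\le1/M$. Now add \eqref{whole} over $j<j'\le r$, add \eqref{single} over the $m$ tokens of the key, and use \eqref{dsmall}. This gives $\E\,\nu(A(L_{>j}))=O(rm^2\Gamma/\sqrt M)$. Given $L_{>j}$, $\theta_j$ and $\xi_j$, the distance in the lemma equals $\nu(A(L_{>j}))$. Convexity of total variation completes the proof.
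\end{IEEEproof}

\subsection*{3) The last pointer remains hidden}
Let $U$ and $W$ be independent functions of the gadgets. We say that $U$ is \emph{$\epsilon$-hidden at time $t$ given $W$} if
\[
\TV\big((U,W,y^1,\dots,y^t),\ (U,W,\tilde y)\big)\le\epsilon
\]
for some $\tilde y\in\G^t$ that is generated from $W$ and fresh randomness alone. Write $G_{>s}$ for all gadgets of the stages after $s$.

\begin{lemma}\label{lem:hide}
The pointer $p_\kappa$ is $o(1)$-hidden at time $\kappa r$, given nothing.
\end{lemma}
\begin{IEEEproof}
\emph{One round.} Fix a stage $s$. Let $W=(p_{s-1},G_{>s})$, and let the levels refer to the active gadget of this stage. Suppose that $L_{\ge j}$ is $\epsilon$-hidden at time $t-1$ given $W$, where $j\le r$ and $t\le\kappa r$. We claim that $L_{>j}$ is $(\epsilon+\epsilon_1)$-hidden at time $t$ given $W$.

Let $O$ consist of all the other gadgets and of $L_1,\dots,L_{j-1}$. The gadgets are independent and identically distributed, and $p_{s-1}$ depends only on earlier stages. So $O$ is independent of $L_{\ge j}$, and it determines $W$.

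A history $\zeta\in\G^{t-1}$ fixes the encoders of rounds $1,\dots,t$. Together they form an additive map $A_\zeta$ from labeled tokens into $\G^t$. Put $V=A_\zeta(L_{\ge j})$, where the first two entries of the labels are determined by $W$. By induction on the rounds, the actual history equals $\zeta$ exactly when the first $t-1$ coordinates of $A_\zeta(O)+V$ equal $\zeta$. In that case, $y^t$ is the last coordinate. Consequently, the conditional law of $y^t$ given the history $\zeta$, $W$ and $L_{\ge j}$ is a kernel that depends only on $(\zeta,W,V)$. We extend this kernel arbitrarily to arguments of probability zero.

Replace the history by its simulated version, and keep the kernel. This changes the joint law by at most $\epsilon$, and makes $(\zeta,W)$ independent of $L_{\ge j}$. For each $(\zeta,W)$, Lemma \ref{lem:mask} now lets us replace $V$ by $A_\zeta(L_j)$. This changes the law of $(L_{>j},W,\zeta,y^t)$ by at most $\epsilon_1$. The resulting transcript can be generated from $W$ and a fresh copy of $L_j$, which proves the claim.

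\emph{One stage.} Suppose that the active gadget of stage $s$ is $\epsilon$-hidden at time $(s-1)r$ given $(p_{s-1},G_{>s})$. For $s=1$, this holds with $\epsilon=0$. After $r$ applications of the claim, its key is $(\epsilon+r\epsilon_1)$-hidden at time $sr$, and so is $p_s$. The pointer $p_{s-1}$ is independent of $(p_s,G_{>s})$, so the simulation can draw it afresh. Thus $p_s$ is $(\epsilon+r\epsilon_1)$-hidden given $G_{>s}$ alone.

If $s<\kappa$, we use the standard pointer-chasing argument \cite{nw}. In the simulated law, $p_s$ is uniform and independent of $(G_{>s},\tilde y)$. Independence of the gadgets gives
\[
\sum_{p\in[M]}I(G_{s+1,p};\tilde y\mid G_{>s+1})\le H(\tilde y)\le2\Gamma^2.
\]
Redraw $\tilde y$ from its conditional law given $G_{>s+1}$. By Pinsker's and Jensen's inequalities, this changes the law of $(p_s,G_{s+1,p_s},G_{>s+1},\tilde y)$ by at most $\Gamma/\sqrt M$. The hypothesis therefore holds for stage $s+1$ with $\epsilon+r\epsilon_1+\Gamma/\sqrt M$.

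By \eqref{par}, the accumulated distance is at most
\[
\kappa r\epsilon_1+\kappa\Gamma/\sqrt M=O(\Gamma^7\log^2\Gamma/\sqrt M)=o(1),
\]
as required.
\end{IEEEproof}

\subsection*{4) The constraints}
We define the constraints in a large space and then project. Put $v=1/(4000\sqrt{\kappa r})$ and $\alpha=v/(4\kappa)$. Let $z$ be a scalar variable. Let the vector $\omega$ collect matrix variables $X_{s,p}\in\R^{m\times m}$ for $s\in[\kappa]$, and scalar variables $u_{s,p}$ for $s\in[\kappa-1]$, where $p\in[M]$. At the two ends, use the abbreviations
\[
u_{0,p}=v\,\mathbf 1\{p=1\},\qquad u_{\kappa,q}=(v+(-1)^qz)/2.
\]
For a label $\lambda=(s,p,c,q)$, define
\begin{equation}\label{glabel}
g_\lambda(\omega,z)=u_{s-1,p}-u_{s,q}-\ip{cc^\top-I_m/m,\,X_{s,p}}.
\end{equation}
Write this as $\ip{w_\lambda,\omega}+\beta_\lambda z+\gamma_\lambda$. Then $\norm{w_\lambda}^2\le3$, $|\beta_\lambda|\le1/2$ and $|\gamma_\lambda|\le v$. Let $\Pi$ be a matrix with $D-1$ rows and independent centered Gaussian entries of variance $1/(D-1)$. For $x=(x',z)\in\R^{D-1}\times\R$, the constraint with label $\lambda$ is
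\[
f_\lambda(x)=\tfrac13\big(\ip{\Pi w_\lambda,x'}+\beta_\lambda z+\gamma_\lambda-\alpha\big).
\]
If some $f_\lambda$ is not $1$-Lipschitz, we define the encoders on it arbitrarily.

\begin{lemma}\label{lem:valid}
With probability at least $7/8$, no two tokens share a device, and the constraints form an affine instance that is feasible in the unit ball.
\end{lemma}
\begin{IEEEproof}
By \eqref{par}, the expected number of tokens is at most $\kappa M(rM^{r+1}2^m(2m+1)+m)\le4^m$. Except with probability $2^{-m}$, there are at most $8^m$ tokens. A shared device then has probability at most $64^m/N\le2^{-m}$.

For the active gadget of stage $s$, define
\[
P_s=\frac1m\sum_{j=1}^r\theta_j\theta_j^\top,\qquad Q_s=128\Big(P_s-\sum_{l=1}^m(e_l^\top P_se_l)\,e_le_l^\top\Big).
\]
Thus $Q_s/128$ is $P_s$ with its diagonal removed in the basis of the key. In particular, $e_l^\top Q_se_l=0$, $\mathrm{tr}\,Q_s=0$ and $\norm{Q_s}\le128\norm{P_s}$.

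Each $m\,e_l^\top P_se_l$ is chi-squared with $r$ degrees of freedom. Hence, except with probability
\[
\kappa\big(re^{-m/128}+m2^{r/2}e^{-m/512}\big)=o(1),
\]
every active gadget has $\xi_j\le\sqrt m/8$ for all $j$, and $e_l^\top P_se_l\le1/128$ for all $l$. On this event, each $c\in S_j$ satisfies $\ip{\theta_j,c}\ge\sqrt m/8$, and so
\begin{equation}\label{open}
c^\top Q_sc\ge128\,(1/64-1/128)=1.
\end{equation}
Also $\E\norm{P_s}^2=r(m+r+1)/m\le2r$. By Markov's inequality, $\sum_s\norm{Q_s}^2\le3.3\cdot10^6\kappa r$ with probability at least $0.99$.

Define $(\omega^*,z^*)$ by
\[
X_{s,p}=vQ_s\,\mathbf 1\{p=p_{s-1}\},\qquad u_{s,p}=v\,\mathbf 1\{p=p_s\},\qquad z^*=(-1)^{p_\kappa}v.
\]
On the above events, $\norm{\omega^*}\le1/2$. For all $0\le s\le\kappa$, we have $u_{s,p_s}=v$ and $u_{s,q}\ge0$ for every $q$. We check that $g_\lambda(\omega^*,z^*)\le0$ for every token.
\begin{itemize}
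\item For a token of an inactive gadget, the value is $-u_{s,q}\le0$.
\item For a token in a level of an active gadget, it is at most $v-0-v=0$, by \eqref{open}.
\item For a token in the key of an active gadget, it is $v-v-0=0$.
\end{itemize}

Finally, we use the Johnson--Lindenstrauss bound \cite{jl}: $\Pi$ changes the inner product of two fixed vectors of norm at most $2$ by more than $\alpha$ with probability at most $4e^{-\Omega(\alpha^2D)}$. Apply it to $(\omega^*,\omega^*)$ and to all pairs $(w_\lambda,w_\lambda)$ and $(w_\lambda,\omega^*)$. There are at most $4^m$ pairs. Since $m/\alpha^2=O((\kappa r)^3\log\Gamma)$, the total failure probability is $o(1)$ for large $c_2$. Then $\norm{\Pi w_\lambda}\le2$, so the coefficients of $f_\lambda$ satisfy the required bounds. The point $(\Pi\omega^*,z^*)$ lies in the unit ball and satisfies the constraint of every token.
\end{IEEEproof}

We can now prove Theorem \ref{th:group}. Let $\hat x=(\hat x',\hat z)$ be the output. The pointer $p_\kappa$ is uniform, and $M$ is even. By Lemma \ref{lem:hide}, $(-1)^{p_\kappa}\hat z\le0$ with probability at least $1/2-o(1)\ge3/8$. With probability at least $1/4$, this event and that of Lemma \ref{lem:valid} occur together.

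Average the $m$ constraints of each active key, and add the averages over the stages. The matrix terms in \eqref{glabel} cancel, because $\sum_le_le_l^\top=I_m$. The terms $u_{s,p_s}$ telescope. The same combination of the vectors $w_\lambda$ is therefore zero, and so is its image under $\Pi$. On the event above, this gives
\[
\sum_{s=1}^\kappa\frac1m\sum_{\lambda\,\in\,\text{active key }s}3f_\lambda(\hat x)=\frac{v-(-1)^{p_\kappa}\hat z}2-\kappa\alpha\ge\kappa\alpha.
\]
Some constraint is thus violated by at least
\[
\frac\alpha3=\frac{r}{48000\,(\kappa r)^{3/2}}\ge c_3\psi(K,N,\Gamma).
\]
Averaging over the random instance yields a fixed feasible affine instance on which this happens with probability at least $1/4$. This completes the proof.

\section*{Appendix C\\Proof of Theorem \ref{th:lower}}
Given an AirComp protocol, round every entry of every $h_i^ts_i^t$ towards zero to a multiple of $\eta=1/(4NBK)$. For a given history, this moves the mean of $y^t$ by at most $N\eta\sqrt B\le1/(4K)$. Its law therefore changes by at most $1/(8K)$ in total variation. Over $K$ rounds, the law of the output changes by at most $1/8$, for every instance.

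In units of $\eta$, the rounded contributions are integer vectors. The entries of their sum have absolute value at most $N\sqrt{\rho B}/\eta$. The sum is thus determined by its residue in $\G=\mathbb Z_Q^B$, where $Q=2\lceil N\sqrt{\rho B}/\eta\rceil+1$. Regard the gains, the noise and all private coins as shared randomness. For $f_0=0$ and $\X$ the unit ball, everyone can then compute the received signals and the broadcasts from the exact sums. The rounded protocol is therefore a sum protocol over $\G$.

By the hypotheses, $\log|\G|=B\log Q=O(B^2)$. For a large absolute integer $c$, Theorem \ref{th:group} applies with $\Gamma=2B^c$, provided that $c_4$ is large enough. On the resulting instance, the original protocol has error at least $c_3\psi(K,N,\Gamma)$ with probability at least $1/8$. Since $\log\Gamma=O(\log B)$, this completes the proof.

\end{document}
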